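# The Reliability Function of Supervised Learning through a Binary-Input Symmetric Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives $2^{nR}$ examples of a signal $\mathbf x$ and its noisy measurement $\mathbf y=g(\mathbf x)+\mathbf w$, and must reconstruct a new signal from its measurement. Typical-set arguments propose a rate $R$ above which this is possible, but do not say how small the error can then be. We determine the exact exponent of the minimax excess squared error for binary measurements in any symmetric memoryless noise, at every rate and every size of the set of noiseless measurements. We do so for known $g$ and, when the signal alphabet is large enough, for unknown $g$. The two exponents have the same threshold, yet they differ whenever both the sample and the measurement set exceed capacity. On the binary symmetric channel, the second exponent coincides over an interval of rates with the strong converse exponent of channel coding.

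## 1. Introduction

Inverse problems are commonly solved by training on pairs of signals and measurements. In high dimension the training set may have to be exponentially large, so its size is naturally described by a rate. As in channel coding, one can ask at which rate the error starts to vanish, and how fast it vanishes beyond that rate.

Pereg [1] addressed the first question through the asymptotic equipartition property. Theorem 5 of [1] concerns $\mathbf y=g(\mathbf x)+\mathbf w$, with $g$ known or unknown and $\mathbf x$ recoverable from $\mathbf y$. It asserts that the true error is bounded by the training error once there are $2^{nI(X;Y)}$ examples. The argument treats typical sets as having probability one, so the bound carries no remainder. That paper calls $R=\frac1n\log m$ the *learning rate* of a sample of size $m$, and leaves open its direct connection with coding theorems.

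Related work gives thresholds, or error rates in other regimes. Biroli et al. [2] and Hunt, Kamb and Ganguli [3] locate the sample size at which the posterior computed from the training set stops memorizing. Soft-covering exponents [4, 5] describe the error of the empirical output distribution for a specified i.i.d. or constant-composition source. Sharp minimax rates for Gaussian denoising are known in fixed dimension [6, 7], with dimension-dependent constants. To our knowledge, the minimax exponent with exponentially many examples has not been determined for the model of [1].

We determine it for binary measurements and squared loss, over all sources and all learners. This gives the smallest remainder that a guarantee of the type in [1] can have uniformly over sources. It also shows that known and unknown $g$, which [1] treats together, are different problems.

## 2. Background

Logarithms are to base 2 unless written $\ln$. We write $h_2$ for the binary entropy and $t_+=\max\{t,0\}$.

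Let $W$ be a memoryless channel with input $z\in\{\pm1\}$. The posterior mean of a uniform input is a sufficient statistic, so we may take it to be the output. The channel then has the form
$$W(dy\mid z)=(1+zy)\,\mu(dy),\qquad y\in[-1,1].$$
It is *symmetric* if the probability measure $\mu$ is invariant under $y\mapsto-y$. Examples are addition of any symmetric real noise, the erasure channel, and the binary symmetric channel (BSC), which adds noise modulo 2. We fix a symmetric $W$ and set
$$\Lambda(s)=\log\int(1+y)^{1+s}d\mu,\qquad C=\Lambda'(0),\qquad \eta=\int y^2\,d\mu .$$
Here $C$ is the capacity, and $\Lambda(1)=\log(1+\eta)$. We assume $0<\eta<1$, which excludes only the useless and the noiseless channel.

Given $z\in\{\pm1\}^n$, the output has density $k_z(y)=\prod_i(1+z_iy_i)$ with respect to $\mu^n$. An input law $P$ produces the output density $q_P=\sum_zP(z)k_z$. The squared Hellinger distance is $D_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

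We use two classical results.

**Theorem 1** (Cramér; see [8]). *Let $Y_1,\dots,Y_n$ be i.i.d. with law $W(\cdot\mid1)$. For $s\ge0$,*
$$\Pr\Big[\prod_i(1+Y_i)\ge2^{n\Lambda'(s)}\Big]=2^{-n(s\Lambda'(s)-\Lambda(s))+o(n)}.$$

**Theorem 2** (Le Cam, Birgé [9]). *There is an absolute constant $c$ with the following property. For each finite set $\mathcal N$ of probability densities there is an estimator $\hat p$ which, given $m$ independent samples from any density $p$, satisfies*
$$\mathbb E D_H^2(p,\hat p)\le c\Big(\min_{p'\in\mathcal N}D_H^2(p,p')+\frac{\log(2|\mathcal N|)}m\Big).$$

## 3. Error Exponent Perspective on Sample Complexity and Generalization Error

Let $\mathcal X\subset[-1,1]$ be a finite alphabet containing $\pm1$. A *source* consists of a law $P_X$ on $\mathcal X^n$ and a function $g:\mathcal X^n\to\{\pm1\}^n$. An example is generated by drawing $\mathbf x\sim P_X$ and sending $g(\mathbf x)$ through $W$ to obtain $\mathbf y$.

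We require that $g(\mathbf x)$ take at most $2^{nH}$ values with positive probability, where $0<H\le1$. This set of values plays the role of the typical set, and $H=1$ imposes no restriction. Every such source has $I(\mathbf x;\mathbf y)\le n\min\{H,C\}$. We do not assume that $\mathbf x$ is recoverable from $\mathbf y$.

A learner knows $W$ and $H$ and may be randomized. From a set $\Psi$ of $m=\lceil2^{nR}\rceil$ independent examples, with $R>0$, it produces a predictor $h_\Psi$ with values in $[-1,1]^n$. The generalization error is
$$\mathcal L(h)=\frac1{4n}\,\mathbb E\|h(\mathbf y)-\mathbf x\|^2\in[0,1],$$
and $\mathcal L^*$ denotes its minimum over all predictors. The minimax excess error is
$$\inf_{\text{learner}}\ \sup_{\text{source}}\ \big(\mathbb E\,\mathcal L(h_\Psi)-\mathcal L^*\big).$$
We denote it by $\varepsilon_n^{\rm k}$ when the learner is told $g$, and by $\varepsilon_n^{\rm u}$ when it is not.

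The main obstacle is that $g(\mathbf x)$ may have arbitrary dependence between coordinates. Our first theorem removes this obstacle. For $Z\sim P$ with channel output $Y$, define $A_P:L^2(P)\to L^2(q_P\mu^n)$ by
$$(A_Pu)(y)=\mathbb E[u(Z)\mid Y=y].$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A_P^*A_P$. The *effective dimension* at level $\lambda$ is $\dim_\lambda(P)=\sum_i\lambda_i/(\lambda_i+\lambda)$.

**Theorem 3** (the uniform input is extremal). *For every law $P$ on $\{\pm1\}^n$ and all $0\le s<1$, $0<\lambda\le1$ and $0\le\beta\le1$,*
$$\mathbb E\Big(\frac{k_Z(Y)}{q_P(Y)}\Big)^s\le\frac{2^{n\Lambda(s)}}{1-s},\tag{1}$$
$$\dim_\lambda(P)\le\sum_{T\subseteq[n]}\min\Big\{1,\frac{\eta^{|T|}}\lambda\Big\}\le\lambda^{-\beta}(1+\eta^\beta)^n.\tag{2}$$

For uniform $P$, the left side of (1) equals $2^{n\Lambda(s)}$ and the eigenvalues are $\eta^{|T|}$. Thus (1) and the first bound in (2) are sharp up to factors independent of $n$.

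**Theorem 4** (reliability function for known $g$). *Let*
$$E_{\rm k}(R)=\max_{0\le s\le1}\{sR-\Lambda(s)\}.$$
*Then*
$$\lim_{n\to\infty}-\tfrac1n\log\varepsilon_n^{\rm k}=E_{\rm k}(\min\{R,H\})+(R-H)_+ .$$

The function $E_{\rm k}$ is the known soft-covering exponent of the uniform input [4, 5]. For $H=1$, the theorem says that no source is harder than this exponent indicates, and that no learner improves on it. It is attained by averaging training labels with likelihood weights, as in Levin and Nadler [10].

**Theorem 5** (reliability function for unknown $g$). *Let $E_{\rm u}=\max\{E_1,E_2\}$, where*
$$E_1(R)=\max_{0\le s\le1}\frac{sR-\Lambda(s)}{1+s},\qquad E_2(R)=\max_{0\le\beta\le1}\frac{R-\log(1+\eta^\beta)}{1+\beta}.$$
*If $\log|\mathcal X|>3R$, then*
$$\lim_{n\to\infty}-\tfrac1n\log\varepsilon_n^{\rm u}=\max\{E_{\rm u}(R),\,R-H\}.$$
*The corresponding upper bound on $\varepsilon_n^{\rm u}$ holds for every $\mathcal X$.*

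The condition on $\mathcal X$ holds for finely quantized real signals. It allows sources whose signals do not repeat in the sample, so that the learner cannot find $g(\mathbf x)$ by averaging.

Both exponents are positive exactly when $R>\min\{H,C\}$, in agreement with the threshold proposed in [1]. When $H\le C$ and $R>H$, both excess errors equal $2^{nH+o(n)}/m$, so counting distinguishable measurements gives the right answer. When $H>C$, the error depends on more of the channel than its capacity.

The converses also limit bounds stated in terms of the training error. Suppose a learner's training error never exceeds that of the Bayes predictor. Then its expected training error is at most $\mathcal L^*$, and its expected generalization gap is at least its excess error.

To describe the shape of $E_{\rm u}$, put
$$R_1=2\Lambda'(1)-\Lambda(1),\qquad R_2=2h_2\Big(\frac\eta{1+\eta}\Big)-\Lambda(1),\qquad R_3=1+\tfrac12\log\frac1\eta .$$

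**Corollary 6** (phases, and the connection with channel coding).

*(i) We have $C\le R_1\le R_2\le R_3$, and $E_{\rm u}$ is given by the following table.*

| Learning rate | $E_{\rm u}(R)$ |
|---|---|
| $R\le C$ | $0$ |
| $C\le R\le R_1$ | $E_1(R)$ |
| $R_1\le R\le R_2$ | $\frac12\big(R-\log(1+\eta)\big)$ |
| $R_2\le R\le R_3$ | $E_2(R)$ |
| $R\ge R_3$ | $R-1$ |

*(ii) The exponent of Theorem 5 is strictly smaller than that of Theorem 4 if and only if $\min\{R,H\}>C$.*

*(iii) For $0<e\le E_{\rm u}(R_2)$, the rates at which $E_{\rm u}$ and $E_{\rm k}$ reach the value $e$ differ by exactly $e$.*

*(iv) For the BSC and $C\le R\le R_1$, $E_{\rm u}(R)$ is the exponent of the largest probability of correct decoding among codes of rate $R$.*

By (iii), for unrestricted sources and a target excess error $\varepsilon=2^{-ne}$ in this range, not knowing $g$ multiplies the required sample size by $\varepsilon^{-1+o(1)}$. Part (iv) gives an exact connection of the kind sought in [1]. The least excess error achievable with $m$ examples has the same exponent as the best chance of correctly transmitting one of $m$ messages.

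For example, the BSC with crossover probability $1/4$ has $C\approx0.189$, $R_1\approx0.531$, $R_2\approx1.122$ and $R_3=2$. At $R=H=1$, the exponent is approximately $0.678$ for known $g$ and $0.339$ for unknown $g$.

All proofs are given in the Appendices.

## 4. Conclusions and Discussion

We have found how far typical-set guarantees can be sharpened for binary measurements in symmetric noise. The hardest sources are linear codes with randomly biased labels. Just above capacity, the difficulty comes from the rare measurements that identify their codeword. At high rates it comes from parities that are only weakly visible through the noise. Time sharing between these two constructions produces the segment of slope $1/2$.

The results are minimax at each $n$, so a fixed ergodic source may be learned faster. The learner in Theorem 5 is not computationally efficient. We have not determined the exponent for nonbinary measurements, for other losses, or for unknown $g$ over a small signal alphabet.

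## Appendix A

**Proof of Theorem 3**

*Proof of (1).* Write $y_i=\rho_iv_i$ with $\rho_i=|y_i|$. Under $\mu^n$, given $\rho$, we may take $v$ uniform on $\{\pm1\}^n$. Fix $\rho$, and let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform measure on the cube.

For $a\in[0,1]^n$, let $T_a$ be the operator with kernel $\prod_i(1+a_iz_iv_i)$ with respect to that measure. It preserves nonnegativity, and it multiplies the character $\chi_S(z)=\prod_{i\in S}z_i$ by $\prod_{i\in S}a_i\ge0$. Hence $\langle F,T_aF\rangle\ge\langle F,1\rangle^2$ for every real $F$.

For $t=\pm1$ we can write $(1+\rho_it)^{1+s}=c(\rho_i)(1+a_it)$, where
$$c(\rho_i)=\tfrac12\big[(1+\rho_i)^{1+s}+(1-\rho_i)^{1+s}\big],\qquad \rho_i\le a_i\le1 .$$
Let $G=T_a(2^nP)$, which is a probability density on the cube. Let $U=T_{\rho/a}$, with $0/0=1$. As functions of $v$,
$$\sum_zP(z)k_z^{1+s}=G\prod_ic(\rho_i),\qquad q_P=UG .$$

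For $t\ge0$, let $D=\{v:UG(v)\le t\}$ and $w=\langle G,1_D\rangle$. Then
$$w^2\le\langle G1_D,U(G1_D)\rangle\le\langle G1_D,UG\rangle\le tw,$$
so $w\le t$. Thus, under the density $G$, the variable $UG$ stochastically dominates a uniform variable on $[0,1]$. It follows that
$$\langle G,(UG)^{-s}\rangle\le\int_0^1t^{-s}dt=\frac1{1-s}.$$
Multiply by $\prod_ic(\rho_i)$ and average over $\rho$. Since $\mathbb E\,c(\rho_i)=2^{\Lambda(s)}$, this gives (1).

*Proof of (2).* We compare $W$ with an erasure channel, a method from [11, 12], and then apply the comparison to the tail of the spectrum.

Let $Z_1$ be a sign with mean $a\in(-1,1)$, and let $Y_1$ be its output. Then $\mathbb E[Z_1\mid Y_1=y]-a=y(1-a^2)/(1+ay)$. By the symmetry of $\mu$,
$$\operatorname{Var}\mathbb E[Z_1\mid Y_1]=(1-a^2)^2\int\frac{y^2}{1-a^2y^2}\,d\mu\le\eta\operatorname{Var}Z_1 .$$
The inequality is trivial when $a=\pm1$. For any law of $Z$ and any $u=u(Z)$, the function $\mathbb E[u\mid Z_1]$ is affine in $Z_1$. Therefore
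$$\mathbb E\big(\mathbb E[u\mid Y_1]\big)^2\le(1-\eta)(\mathbb Eu)^2+\eta\,\mathbb E\big(\mathbb E[u\mid Z_1]\big)^2 .$$
The right side corresponds to an observation that reveals $Z_1$ with probability $\eta$ and is otherwise erased.

Apply this inequality to each coordinate in turn, conditionally on the current observations of all other coordinates. The result is the operator inequality
$$A_P^*A_P\preceq\mathbb E_S\,\Pi_S .$$
Here $S$ contains each coordinate independently with probability $\eta$, and $\Pi_S$ is the orthogonal projection in $L^2(P)$ onto $\operatorname{span}\{\chi_T:T\subseteq S\}$.

Let $j\in\{0,\dots,n\}$ be the largest integer with $\eta^j\ge\lambda$. Let $\Pi$ project onto $\operatorname{span}\{\chi_T:|T|\le j\}$. Its rank is at most $N=\#\{T:|T|\le j\}$.

Choose an orthonormal basis of the range of $\Pi_S$ that begins with a basis of $\operatorname{span}\{\chi_T:T\subseteq S,\ |T|\le j\}$. The operator $I-\Pi$ annihilates these first vectors, so
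$$\operatorname{Tr}\big((I-\Pi)\Pi_S\big)\le\#\{T\subseteq S:|T|>j\}.$$
Ky Fan's maximum principle and $\Pr[T\subseteq S]=\eta^{|T|}$ now give
$$\sum_{i>N}\lambda_i\le\operatorname{Tr}\big((I-\Pi)A_P^*A_P\big)\le\sum_{|T|>j}\eta^{|T|}.$$
Since $\dim_\lambda(P)\le N+\lambda^{-1}\sum_{i>N}\lambda_i$, the first bound in (2) follows. The second follows from $\min\{1,t\}\le t^\beta$. ∎

## Appendix B

**Proof of Theorem 4**

*Step 1: a one-bit problem.* Let $(B,Z)$ have an unknown law $\nu$ on $\{\pm1\}\times\{\pm1\}^n$, under which $Z$ takes at most $2^{nH}$ values. Let $Y$ be the channel output of $Z$. The pair $(B,Y)$ has density
$$p=\sum_{b,z}\nu(b,z)k_{b,z},\qquad k_{b,z}(b',y)=1\{b'=b\}\,k_z(y).$$
The task is to estimate $f(y)=\mathbb E[B\mid Y=y]$, with risk $\mathbb E(\hat f(Y)-f(Y))^2$ at a fresh $Y$. We call $m$ copies of $(B,Z)$ *clean data*, and $m$ copies of $(B,Y)$ *noisy data*.

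Uniform upper bounds for these two problems also bound $\varepsilon_n^{\rm k}$ and $\varepsilon_n^{\rm u}$, respectively. Indeed, for each coordinate $i$ take $Z=g(\mathbf x)$ and draw a sign $B$ with conditional mean $x_i$. Then $f(y)=\mathbb E[x_i\mid\mathbf y=y]$, and the excess error is the sum of the $n$ risks divided by $4n$.

If $\hat f$ is the regression function of a density $\hat p$, then
$$\mathbb E_Y(\hat f(Y)-f(Y))^2\le4D_H^2(p,\hat p).\tag{3}$$
To see this, fix $y$ and write $(\sqrt{p(1,y)},\sqrt{p(-1,y)})=\sqrt q\,(\cos\alpha,\sin\alpha)$, so that $f=\cos2\alpha$. Define $\hat\alpha$ likewise, arbitrarily if both values of $\hat p$ vanish. Then $|f-\hat f|\le2|\sin(\alpha-\hat\alpha)|$, while the two vectors are at distance at least $\sqrt q\,|\sin(\alpha-\hat\alpha)|$. Squaring and integrating gives (3).

*Step 2: achievability.* From clean data form $\hat p=\frac1m\sum_ik_{B_i,Z_i}$. We use the standard resolvability estimate [4]. By symmetry among the examples, followed by Jensen's inequality over all but the first,
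$$\mathbb ED_H^2(p,\hat p)\le\mathbb E\int\hat p\ln\frac{\hat p}p\le\mathbb E\ln\Big(1+\frac\xi m\Big),\qquad\xi=\frac{k_Z(Y)}{p(B,Y)}.\tag{4}$$

Fix $0<s<1$ and put $\tau=\min\{1,2^{nH}/m\}$. Partition the atoms $(b,z)$ of $\nu$ according to $b$ and according to their mass. The mass is either below $1/m$, or in $[\alpha,2\alpha)$ for some $\alpha=2^j/m$ with $j\ge0$. There are $O(n)$ nonempty classes.

Consider a class $\mathcal C$ with label $b$ and total mass $w$, and let $P$ be the conditional law of $Z$ on it. Since $p(b,\cdot)\ge wq_P$, (1) gives
$$\mathbb E[\xi^s1_{\mathcal C}]\le w^{1-s}2^{n\Lambda(s)}/(1-s).$$

- If the masses are below $1/m$, then $w\le\tau$. We use $\ln(1+\xi/m)\le(\xi/m)^s/s$.
- If the masses lie in $[\alpha,2\alpha)$, then $w/\alpha\le2m\tau$ and $\xi\le1/\alpha$ on $\mathcal C$. We use $\ln(1+\xi/m)\le\xi^s\alpha^{s-1}/m$.

In both cases the class contributes at most $2\tau^{1-s}m^{-s}2^{n\Lambda(s)}/(s(1-s))$ to (4). By (3), the exponent
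$$s\min\{R,H\}-\Lambda(s)+(R-H)_+$$
is achievable. Taking the supremum over $s\in(0,1)$ proves the upper bound on $\varepsilon_n^{\rm k}$.

*Step 3: lower bounds from linear codes.* A linear code of size $M=2^d$ is specified by $G_1,\dots,G_n\in\mathbb F_2^d$. It maps a message $a\in\mathbb F_2^d$ to the word $z(a)$ with $z(a)_i=(-1)^{G_i\cdot a}$. We do not require this map to be injective. For a uniform message with output $Y$, and for $u\in\mathbb F_2^d$, put
$$\chi_u(a)=(-1)^{u\cdot a},\qquad\psi_u(y)=\mathbb E[\chi_u(a)\mid Y=y],\qquad\sigma_u^2=\mathbb E\,\psi_u(Y)^2.$$
Multiplying $Y$ coordinatewise by $z(a')$ preserves its law and multiplies $\psi_u(Y)$ by $\chi_u(a')$. Hence the $\psi_u$ are orthogonal. By Cauchy–Schwarz, for any $\varphi$ with $0<\mathbb E\varphi(Y)^2<\infty$,
$$\sigma_u^2\ge\frac{(\mathbb E[\chi_u(a)\varphi(Y)])^2}{\mathbb E\,\varphi(Y)^2}.\tag{5}$$

**Lemma 7.** *For any such code with $M\le2^{nH}$, the minimax risk of the one-bit problem is at least*
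$$\frac{\sum_u\sigma_u^2}{41\max\{m,M\}}\ \text{ for clean data},\qquad\frac1{41}\sum_u\min\Big\{\frac1m,\frac{\sigma_u^2}M\Big\}\ \text{ for noisy data}.$$

*Proof.* We use the van Trees argument [13]. Perturbing along directions with orthogonal conditional expectations is also the approach of [6].

Let the $\theta_a$ be independent with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. This density has Fisher information $4\pi^2$. Given $\theta$, draw $a$ uniformly, set $Z=z(a)$, and let $B$ have mean $\theta_a$. The law of $Y$ does not depend on $\theta$, and
$$f=\sum_uc_u\psi_u,\qquad c_u=\frac1M\sum_a\theta_a\chi_u(a).$$
Given $\hat f$, let $\hat c_u=\langle\hat f,\psi_u\rangle/\sigma_u^2$, omitting indices with $\sigma_u=0$. By Bessel's inequality, the risk averaged over $\theta$ is at least $\sum_u\sigma_u^2\,\mathbb E(\hat c_u-c_u)^2$.

Let $\partial_u=\sum_a\chi_u(a)\,\partial/\partial\theta_a$, so that $\partial_uc_u=1$. Let $J$ be the joint density of $\theta$ and the data. The prior vanishes on the boundary, so integration by parts gives
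$$\mathbb E[(\hat c_u-c_u)\,\partial_u\ln J]=1.$$
Also $\mathbb E(\partial_u\ln J)^2=4\pi^2M+mI_u$, where $I_u$ is the average Fisher information of one example in this direction. Cauchy–Schwarz yields
$$\mathbb E(\hat c_u-c_u)^2\ge\frac1{4\pi^2M+mI_u}.$$
For noisy data, $I_u=\mathbb E[\psi_u^2/(1-f^2)]\le\frac43\sigma_u^2$. For clean data we may also reveal $a$, and then $I_u=\mathbb E[1/(1-\theta_a^2)]\le\frac43$. Since $4\pi^2+\frac43<41$, both bounds follow. ∎

Call a pair $(r,e)$ *attainable* if there are codes of all large lengths $n$ such that

- $2^{nr-o(n)}\le M\le2^{nr}$, and
- $\sigma_u^2\ge2^{-ne-o(n)}$ for at least $M2^{-o(n)}$ indices $u$.

If $(r,e)$ is attainable and $r\le H$, Lemma 7 bounds the exponent of the minimax risk from above by
$$e+(R-r)_+\ \text{ for clean data},\qquad\max\{R-r,e\}\ \text{ for noisy data}.\tag{6}$$

The pair $(0,0)$ is attainable with $M=1$. If two codes are used on disjoint blocks of coordinates, their sizes multiply and $\sigma_{(u,u')}=\sigma_u\sigma_{u'}$. Leftover coordinates can be held constant. Hence the attainable set is convex.

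**Lemma 8.** *For $0\le s\le1$, the pair $\mathsf A_s=(\Lambda'(s),\,s\Lambda'(s)-\Lambda(s))$ is attainable.*

*Proof.* Let $r=\Lambda'(s)$, $M=2^{\lfloor nr\rfloor-2}$ and $\gamma=4M$. Choose the $G_i$ independently and uniformly. Use the classical threshold decoder: output $a'$ if it is the only message with $k_{z(a')}(Y)\ge\gamma$, and otherwise abstain.

Let $P_c$ and $P_w$ be the probabilities of a correct and of a wrong output. They do not depend on the message, so we may send $a=0$, whose codeword is $\mathbf 1$. Put $\omega=\Pr[k_{\mathbf 1}(Y)\ge\gamma]$.

For $a'\ne0$, the word $z(a')$ is uniform and independent of $Y$. The mean of $k_z(y)$ over uniform $z$ is 1, so Markov's inequality and a union bound give $\mathbb EP_c\ge\omega(1-M/\gamma)$. The coordinatewise product of $z(a')$ and $Y$ has law $\mu^n$, so
$$\mathbb EP_w\le M\mu^n(k_{\mathbf 1}\ge\gamma)\le M\omega/\gamma.$$
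Some code therefore has $P_c-P_w\ge\omega/2$. Since $P_c\le\omega$, this code also has $P_c+P_w\le2\omega$.

In (5), let $\varphi$ be $\chi_u$ of the decoded message, and zero on abstention. This gives $\sigma_u^2\ge\omega/8$ for every $u$. Since $\gamma\le2^{nr}$, Theorem 1 completes the proof. ∎

*Step 4: converse.* Let $R'=\min\{R,H\}$, and choose an attainable pair as follows.

- If $R'\le C$, take $(R',0)$, which lies between $(0,0)$ and $\mathsf A_0$.
- If $C<R'\le\Lambda'(1)$, take $\mathsf A_s$ with $\Lambda'(s)=R'$.
- If $R'>\Lambda'(1)$, take $\mathsf A_1$.

In each case $r\le R'$, and the clean bound in (6) equals $E_{\rm k}(R')+R-R'$.

To transfer this bound to the original problem, use a code of length $n-1$, set $\mathbf x=(B,Z)$, and let $g(\mathbf x)=(1,x_2,\dots,x_n)$ on $\{\pm1\}^n$. Training examples can be simulated from clean data, and the first coordinate of $\mathbf y$ is independent noise. Predicting $x_1$ is therefore the clean one-bit problem, and its risk is at most $4n$ times the excess error. Neither this factor nor the change of length affects the exponent. ∎

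## Appendix C

**Proof of Theorem 5**

*Step 1: sparse approximation suffices.* Suppose that for every $P$ supported on at most $2^{nH}$ points there is a function $\tilde q$ in the span of at most $M$ kernels $k_z$, where $M\ge1$, with
$$\|\tilde q\|_1\le3,\qquad D_H^2(q_P,\tilde q_+)\le\epsilon.\tag{7}$$
The coefficients may be negative. We claim that the noisy one-bit problem then has risk
$$O\Big(\epsilon+\frac{M(n+\log m)}m\Big).\tag{8}$$

Apply (7) to the two conditional laws of $Z$ given $B$, and weight the results by the probabilities of the labels. This gives $\tilde p$ in the span of at most $2M$ functions $k_{b,z}$, with $\|\tilde p\|_1\le3$ and $D_H^2(p,\tilde p_+)\le\epsilon$.

There are at most $2^{2M(n+1)}$ such spans. In each, the $L^1$ ball of radius 3 has a $1/m$-net of size at most $(1+6m)^{2M}$. Moreover $D_H^2(F_+,F'_+)\le\|F-F'\|_1$. Hence the possible densities $p$ are covered by $2^{O(M(n+\log m))}$ Hellinger balls of radius $\sqrt\epsilon+m^{-1/2}$. Choose one possible density from each ball that contains one. Theorem 2 and (3) then give (8).

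*Step 2: three approximations.*

(a) Taking $\tilde q=q_P$, $M=\lceil2^{nH}\rceil$ and $\epsilon=0$ gives the exponent $R-H$.

(b) Fix $0<s<1$ and average the kernels of $M$ independent draws from $P$. By the calculation in (4) and by (1), some realization satisfies (7) with
$$\epsilon=\frac{M^{-s}2^{n\Lambda(s)}}{s(1-s)}.$$
For $M=\lceil2^{n(R+\Lambda(s))/(1+s)}\rceil$, both terms of (8) have exponent $(sR-\Lambda(s))/(1+s)$. Thus $E_1(R)$ is achievable.

(c) We show that for $0<\lambda\le1$, (7) holds with $\epsilon=2\lambda$ and at most $2\dim_\lambda(P)$ kernels. The tool is a known identity for determinantal sampling [14], which we derive for completeness.

In $L^2(q_P\mu^n)$, let $v_z=\sqrt{P(z)}\,k_z/q_P$ for $z$ in the support of $P$. Then $\Sigma=\sum_zv_z\otimes v_z$ equals $A_PA_P^*$, and the constant function $1$ satisfies $\Sigma1=1$. Draw a subset $S$ of the support with probability proportional to $\lambda^{-|S|}\det\operatorname{Gram}(v_z:z\in S)$. By the Cauchy–Binet formula, the normalizing constant is $\det(I+\Sigma/\lambda)$. Differentiating its logarithm in $\lambda$ gives
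$$\mathbb E|S|=\dim_\lambda(P).$$

Let $\delta_S$ be the distance from $1$ to $\operatorname{span}\{v_z:z\in S\}$. Adjoining $1$ to this family multiplies its Gram determinant by $\delta_S^2$. Expand the left side of
$$\det(I+\Sigma/\lambda+t\,1\otimes1)=\det(I+\Sigma/\lambda)\,\big(1+t\langle1,(I+\Sigma/\lambda)^{-1}1\rangle\big)$$
by Cauchy–Binet, and compare the coefficients of $t$. This gives $\mathbb E\delta_S^2=\lambda/(1+\lambda)$.

By Markov's inequality, some $S$ has both $|S|\le2\dim_\lambda(P)$ and $\delta_S^2\le2\lambda$. Thus some $\tilde q\in\operatorname{span}\{k_z:z\in S\}$ satisfies
$$\int\frac{(\tilde q-q_P)^2}{q_P}\,d\mu^n\le2\lambda.$$
It vanishes wherever $q_P$ does. Therefore $\|\tilde q\|_1\le1+\sqrt2$ and $D_H^2(q_P,\tilde q_+)\le2\lambda$, which proves (7).

Now fix $\beta\in[0,1]$ with $R>\log(1+\eta^\beta)$, and define $\lambda$ by $\lambda^{1+\beta}=2^{-nR}(1+\eta^\beta)^n$. By (2), we may take $M=\lceil2\lambda2^{nR}\rceil$, and (8) becomes $O(n\lambda)$. Thus $E_2(R)$ is achievable whenever it is positive. Together, (a)–(c) prove the upper bound on $\varepsilon_n^{\rm u}$.

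*Step 3: a second family of codes.*

**Lemma 9.** *For $0\le\beta\le1$ and $\kappa=\eta^\beta/(1+\eta^\beta)$, the pair $\mathsf B_\beta=(h_2(\kappa),\,\kappa\log(1/\eta))$ is attainable.*

*Proof.* We use the usual random construction of covering codes. Let $j=\lfloor\kappa n\rfloor$, and let $M=2^d$ be the largest power of two not exceeding $\binom nj$. For independent uniform $G_i$, the sums $\sum_{i\in T}G_i$ with $|T|=j$ are uniform and pairwise independent.

The number of these sums equal to a given $u$ has mean at least 1 and variance at most its mean. By the second moment inequality, it is positive with probability at least $1/2$. Hence, for some code, at least half of all $u$ are such sums.

If $u=\sum_{i\in T}G_i$, then $\chi_u(a)=\prod_{i\in T}z(a)_i$. The function $\varphi(y)=\prod_{i\in T}y_i$ has $\mathbb E[\chi_u\varphi]=\mathbb E\varphi^2=\eta^j$. By (5), $\sigma_u^2\ge\eta^j$. ∎

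*Step 4: converse for noisy data.* Consider the continuous path that runs along $\mathsf A_s$ from $s=0$ to $s=1$, then along the segment from $\mathsf A_1$ to $\mathsf B_1$, and then along $\mathsf B_\beta$ from $\beta=1$ to $\beta=0$. Every point $(r,e)$ on it is attainable.

We have $e=sr-\Lambda(s)$ at $\mathsf A_s$, and $r=\log(1+\eta^\beta)+\beta e$ at $\mathsf B_\beta$. In particular, $r-e=\log(1+\eta)$ at both ends of the segment, and hence on all of it. Setting $R=r+e$, we obtain on the three pieces, respectively,
$$e=\frac{sR-\Lambda(s)}{1+s},\qquad e=\frac{R-\log(1+\eta)}2,\qquad e=\frac{R-\log(1+\eta^\beta)}{1+\beta}.\tag{9}$$
So $e\le E_{\rm u}(r+e)$ along the path. The sum $r+e$ starts at $C$ and ends at $R_3$.

Consequently, for every $R>0$ there is an attainable pair with $r+e\le R$ and $R-r\le E_{\rm u}(R)$:

- for $R\le C$, take $(R,0)$;
- for $C\le R\le R_3$, take a point of the path with $r+e=R$;
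- for $R\ge R_3$, take $\mathsf B_0$, which has $r=1$.

If $r>H$, multiply the pair by $H/r$. It remains attainable by convexity, and its coordinates still sum to at most $R$. By (6), the exponent for noisy data is at most
$$R-\min\{r,H\}\le\max\{E_{\rm u}(R),R-H\}.\tag{10}$$

*Step 5: from noisy data to a deterministic unknown $g$.* Take any learner for the original problem. It yields a learner for noisy data as follows. Append an independent uniform tag $T_i\in\mathcal X^{n-1}$ to each label $B_i$, train on the signals $(B_i,T_i)$ with measurements $Y_i$, and keep the first coordinate $h_1$ of the predictor.

Fix $\nu$, with regression function $f$. Define a source by $\mathbf x=(B,T)$, where $B$ has its marginal law under $\nu$ and $T$ is an independent uniform tag. Choose $g$ at random, drawing the values $g(b,t)$ independently from $\nu(\cdot\mid b)$. Every realization is a deterministic function for which $g(\mathbf x)$ takes at most $2^{nH}$ values.

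Give the test example a tag in both experiments. The $m+1$ tags are distinct except with probability at most $m^2|\mathcal X|^{1-n}$. Given distinct tags, the training and test examples from this source, averaged over $g$, have the same joint law as in the one-bit experiment.

Consider $V=(h_1(Y)-B)^2-(f(Y)-B)^2$ at the test example, and note that $|V|\le4$. In the one-bit experiment, $\mathbb EV$ is the risk of $h_1$. For each fixed $g$, $\mathbb EV$ is at most $4n$ times the excess error, because $f$ predicts no better than the Bayes predictor of that source. Taking the supremum over $\nu$ and the infimum over learners gives
$$4n\,\varepsilon_n^{\rm u}\ \ge\ (\text{minimax risk for noisy data})-8m^2|\mathcal X|^{1-n}.$$
By (10), the first term is at least $2^{-nR-o(n)}$. The second is exponentially smaller when $\log|\mathcal X|>3R$. Hence (10) also bounds the exponent of $\varepsilon_n^{\rm u}$. ∎

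## Appendix D

**Proof of Corollary 6**

Take $H=1$. Comparing (6) with the upper bounds proved for the one-bit problems shows that every attainable pair satisfies $E_{\rm k}(r)\le e$ and $E_{\rm u}(r+e)\le e$. By (9) and the relations preceding it, $E_{\rm u}(r+e)=e$ on the whole path, and $E_{\rm k}(r)=e$ on its first two pieces.

(i) At $\mathsf B_1$ we have $E_{\rm k}(r)=r-\Lambda(1)$. Thus $s=1$ is a maximizer in the definition of $E_{\rm k}(r)$, which forces $r\ge\Lambda'(1)$. This is the inequality $R_2\ge R_1$. The sum $r+e$ increases along both curved pieces, so (9) gives the three middle rows of the table. The first and last rows follow from the pairs $(R,0)$ and $\mathsf B_0$ in (6), together with the choices $s=0$ and $\beta=0$.

(ii) We have $\log(1+\eta^\beta)\ge\Lambda(1)$, strictly when $\beta=0$. Comparing the formulas term by term gives $E_{\rm u}(R)\le E_{\rm k}(R)$, with strict inequality whenever $E_{\rm k}(R)>0$, that is, whenever $R>C$. Also $E_{\rm k}(R)\le(R-C)_+$, since $\Lambda(s)\ge sC$.

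If $\min\{R,H\}\le C$, both exponents therefore equal $(R-H)_+$. Otherwise the exponent of Theorem 4 exceeds $R-H$. It is also at least $E_{\rm k}(R)$, because $E_{\rm k}$ has slope at most 1, and so it exceeds $E_{\rm u}(R)$.

(iii) This follows from $E_{\rm k}(r)=E_{\rm u}(r+e)=e$ on the first two pieces, since both functions are strictly increasing where they are positive.

(iv) For the BSC, $\Lambda(s)/s$ is the Rényi capacity of order $1+s$. By Arimoto [15] and Dueck and Körner [16], the best probability of correct decoding at rate $R\ge C$ has exponent
$$\sup_{s\ge0}\frac{sR-\Lambda(s)}{1+s}.$$
For $C\le R\le R_1$, write $R=r+e$ with $(r,e)=\mathsf A_{s_0}$. Convexity of $\Lambda$ gives $sr-\Lambda(s)\le e$ for all $s\ge0$, with equality at $s_0$. The supremum is therefore $e=E_{\rm u}(R)$. ∎
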